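# Exact Feedback for No-Signalling Components in the Refinement Calculus of Reactive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Refinement Calculus of Reactive Systems (RCRS) of Preoteasa, Dragomir and Tripakis describes components that may be non-deterministic, may reject inputs, and may have liveness assumptions and guarantees. It computes feedback symbolically only for deterministic components without algebraic loops. We give a feedback operator with neither restriction. It acts on input-output contracts over traces with unknown values, and consists of one existential quantifier. It preserves refinement and is sound for an operational model of processes. It is exact, in the sense of total correctness, for the processes that we call *no-signalling*. These include all demonic choices among continuous functions, and their contracts satisfy the axioms of block diagrams.

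We also prove converses. Call a class of processes compositional if it contains the determinate processes, is closed under composition, and composition preserves refinement on it. In every such class, feedback is given by our operator. A compositional class that contains the no-signalling processes has no further Borel contracts. The contract of a synchronous process occurs in some compositional class if and only if it is no-signalling. Finally, over finite types, every diagram of ω-regular RCRS components with feasible dependency annotations simplifies effectively, under the new operator, to one atomic component, even if it has algebraic loops.

## 1 Introduction

This paper studies feedback in the Refinement Calculus of Reactive Systems [21]. RCRS builds systems by serial, parallel and feedback composition. The first two can be computed symbolically for all atomic components. Feedback is computed only for deterministic components whose fed-back output does not depend on the fed-back input in the same step. The first two open problems in the conclusion of [21] ask for closed forms that cover algebraic loops and general components.

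There are two obstacles. The first is refinement. A component with Boolean input $u$, output $v$ and contract $u\ne v$ refines one with contract *true*, but this is no longer so after the equation $u=v$ is added to both. The second is the anomaly of Brock and Ackerman [7]: non-deterministic processes with the same input-output relation can behave differently in a loop. The usual remedy records the order of events, and so gives up input-output contracts.

Our starting point is that RCRS is a theory of total correctness. If a component may leave an output unknown, nothing can be guaranteed about that output. Its contract may therefore also allow every way of filling in the unknown values. We show that, once contracts are closed upwards in this way, the equation $u=v$ gives the exact feedback for a large class of processes, and that this class is maximal.

The results are as follows.

1. **Exactness** (§4). The contract operators are sound for all processes. No-signalling processes are closed under composition, and for them the operators are exact (Theorem 1). Data types, algebraic loops and liveness properties are unrestricted.
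2. **Uniqueness** (§5.1). In any compositional class of processes, feedback is given by the same formula (Theorem 2).
3. **Maximality** (§5.2). A process whose contract is Borel and is not no-signalling distinguishes two no-signalling processes with equal contracts (Theorem 3).
4. **Characterization** (§5.3). For synchronous processes, a contract occurs in a compositional class if and only if it is no-signalling (Theorem 4).
5. **Closed forms** (§6). An RCRS component with a feasible dependency annotation has a canonical no-signalling contract. For ω-regular components over finite types this contract is computable, and every diagram simplifies to one QLTL component (Theorems 5 and 6).

### 1.1 Contributions and relation to earlier work on RCRS

Relational interfaces [27] permit feedback only under a Moore condition. The closest work is [23], which defines refinement-preserving instantaneous feedback for stateless relations with unknown and failure values, and delayed feedback for stateful systems. Its instantaneous operator explores iteration paths and, as [21] points out, gives no closed form for general components. We keep the unknown value, dispense with iteration, and work directly with temporal contracts.

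Our operator is not the operator $\mathsf{Feedback}$ of [21]. The two agree on deterministic loop-free diagrams, and §6.3 shows a case where they differ. Our contracts also carry more information than a transformer on total traces. This is unavoidable for an exact treatment: a block that emits a constant at once and a block that first waits for its input have the same transformer, but only the first works in a loop.

## 2 Preliminaries

**Types and partial traces.** A type is a product $X=X_1\times\cdots\times X_n$, $n\ge0$, of non-empty sets, one for each port. A *cell* is a pair of a port and a step $t\in\mathbb N$. A *partial trace* gives values to some cells and leaves the others unknown. We write $X^?$ for the set of partial traces, $x(t)$ for the vector at step $t$, and $x|S$ for the restriction to a set $S$ of cells.

We write $x\le x'$ if $x'$ extends $x$. The least element is $\bot$, and the maximal elements are the total traces $X^\omega$. Tuples are ordered componentwise, and bits by $0<1$.

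**Schedules.** A *schedule* is a sequence $\xi_0\le\xi_1\le\cdots$ of partial traces. Its *limit* $\xi_\infty$ is their union. Its indices are called *rounds* and are unrelated to steps. Note that $\xi_\infty\le x$ if and only if $\xi_n\le x$ for all $n$. A function is *continuous* if it is monotone and preserves limits of schedules.

**Property transformers.** The transformer $\{p\}\circ[r]$ maps $q\subseteq Y^\omega$ to $\{x\in p\mid\forall y:r(x,y)\Rightarrow y\in q\}$. The inputs in $p$ are *legal*. The transformer is *valid* if $p\neq\emptyset$, and is $\mathsf{Fail}$ otherwise. We use the following from [21].

- Every atomic component denotes such a transformer, with $p$ and $r$ given in quantified linear temporal logic (QLTL). Atomic components are QLTL components or symbolic transition systems (STS).
- The component $\mathtt{qltl}(x,y,\varphi)$ has $r=\varphi$ and $p=\exists y:\varphi$.
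- $\{p'\}\circ[r']$ refines $\{p\}\circ[r]$ if and only if $p\subseteq p'$ and $r'$ is contained in $r$ on inputs in $p$.

**Games and automata.** Martin's theorem says that an infinite two-player game of perfect information, over an arbitrary set of moves, is determined if its winning set is Borel [15, Theorem 20.5]. Over finite types, QLTL formulas and deterministic parity automata define the same properties, the ω-regular ones, with effective translations. Winning regions of finite parity games are computable [11].

## 3 An Algebra of Contracts

**Definition 1 (Contract).** A *contract* from $X$ to $Y$ is a relation $R\subseteq X^?\times Y^?\times\{0,1\}$ that is upward closed in its last two arguments. $R'$ *refines* $R$ if $R'\subseteq R$.

The last argument is a *verdict*, with $0$ meaning that an assumption was violated. We read $R(x,y,k)$ as: on input $x$, the component may produce no more than $y$, with a verdict no better than $k$. In particular, a contract can constrain the outputs on illegal inputs.

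**Definition 2 (Operators).** Serial, parallel and feedback composition are given by

$$(R;S)(x,z,k)\iff\exists y,k_1,k_2:\ R(x,y,k_1)\land S(y,z,k_2)\land\min(k_1,k_2)\le k,\tag{1}$$

$$(R\parallel S)((x,x'),(y,y'),k)\iff\exists k_1,k_2:\ R(x,y,k_1)\land S(x',y',k_2)\land\min(k_1,k_2)\le k,\tag{2}$$

$$\mathsf{Fb}(R)(x,y,k)\iff\exists u\in U^?:\ R((u,x),(u,y),k).\tag{3}$$

In (3), $R$ goes from $U\times X$ to $U\times Y$, and $U$ may have several ports.

All three operators yield contracts, and all are monotone, so they preserve refinement. By induction, a term over contracts $R_1,\dots,R_l$ denotes

$$\exists w,k_1,\dots,k_l:\ \bigwedge_iR_i(x_i,y_i,k_i)\ \land\ \min_ik_i\le k.\tag{4}$$

Here $w$ lists the internal wires, and $x_i,y_i$ are the wires attached to the $i$-th atom.

A contract determines an RCRS transformer on total traces:

$$\mathsf{wp}(R)(q)=\{x\in X^\omega\mid\forall y,k:\ R(x,y,k)\Rightarrow k=1\land y\in q\}.\tag{5}$$

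## 4 Semantics

### 4.1 Machines and Processes

To say that an operator is exact, we need an independent account of what a loop does.

**Definition 3 (Machine).** A *machine* $m$ from $X$ to $Y$ assigns a partial trace $m(\tau)\in Y^?$ to every finite increasing sequence $\tau$ in $X^?$, so that $m(\tau)\le m(\tau')$ when $\tau$ is a prefix of $\tau'$. It also assigns a verdict $\mathit{ok}_m(\xi)\in\{0,1\}$ to every schedule.

Its *response* to $\xi$ is the schedule $\eta_n=m(\xi_0,\dots,\xi_{n-1})$. The *outcome* of this run is $(\xi_\infty,\eta_\infty,\mathit{ok}_m(\xi))$.

Machines may be sensitive to timing and need not be computable. In a serial composition the second machine receives the response of the first. In a parallel composition the two run side by side. In both cases the verdict is the minimum of the two verdicts. The feedback of $m$ responds to $\xi$ with the schedule $\eta$ defined recursively by

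$$(\upsilon_n,\eta_n)=m\big((\upsilon_0,\xi_0),\dots,(\upsilon_{n-1},\xi_{n-1})\big),$$

and its verdict is $\mathit{ok}_m(\upsilon,\xi)$. An algebraic loop that does not resolve leaves some cells unknown forever.

**Definition 4 (Process).** A *process* $P$ is a non-empty set of machines of the same type. The processes $P;Q$, $P\parallel Q$ and $\mathsf{fb}(P)$ are formed elementwise. The *contract of* $P$ is

$$[P]=\{(x,y,k)\mid\text{some machine of }P\text{ has an outcome }(x,y',k')\text{ with }(y',k')\le(y,k)\}.$$

A machine *implements* $R$ if all its outcomes lie in $R$.

The upward closure loses nothing that RCRS observes. Pairs $(y,1)$ with $y$ total are maximal. Hence $x\in\mathsf{wp}([P])(q)$ if and only if every run of $P$ on $x$ has verdict $1$ and an output in $q$.

### 4.2 No-Signalling Processes

**Definition 5 (No-signalling).** A machine *secures* $(x,y,k)$ if each of its outcomes $(x',y',k')$ with $x'\le x$ satisfies $(y',k')\le(y,k)$. A process is *no-signalling* if each of its outcomes is secured by one of its machines. A contract is *no-signalling* if it is the contract of such a process.

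Informally, the environment cannot rule out a possible result by delaying, reordering or withholding inputs.

A triple secured by a machine of $P$ lies in $[P]$, as a run on the constant schedule $x$ shows. So $P$ is no-signalling exactly when $[P]$ is the set of triples secured by its machines. It follows that no-signalling contracts are downward closed in the input. Unions of no-signalling processes are clearly no-signalling.

**Lemma 1.** *The contract $[P]$ is no-signalling if and only if every outcome of $P$ is secured by some machine that implements $[P]$.*

*Proof.* Necessity is immediate. For sufficiency, let $P^*$ be the set of all machines that implement $[P]$. It contains $P$, so $[P^*]=[P]$. Each outcome of $P^*$ lies above an outcome of $P$ with the same input, and is therefore secured by a machine of $P^*$. ∎

**Examples.** Let $f:X^?\to Y^?$ be continuous and $p\subseteq X^?$ be upward closed. For instance, $p$ may be any set of total traces, such as a liveness property. Let $\mathsf{Det}(f,p)$ consist of all machines whose outcomes $(x,y,k)$ satisfy $y=f(x)$ and $k=1\Leftrightarrow x\in p$. One such machine applies $f$ to the latest input. We write $\mathsf{Det}(f)$ when $p=X^?$, and call this process *determinate*.

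By monotonicity, every machine of $\mathsf{Det}(f,p)$ secures its own outcomes. So any union of these processes is no-signalling. This covers deterministic blocks driven by oracles under arbitrary fairness constraints. Every process without input ports is also no-signalling.

An arbiter that copies whichever of two input cells arrives first is not no-signalling. It may answer $0$ to $(0,1)$, but must answer $1$ to $(\bot,1)$.

### 4.3 Compositionality Properties

**Theorem 1 (Soundness and exactness).** *For all processes of matching types,*

$$[P;Q]\subseteq[P];[Q],\qquad[P\parallel Q]\subseteq[P]\parallel[Q],\qquad[\mathsf{fb}(P)]\subseteq\mathsf{Fb}([P]).$$

*If $P$ and $Q$ are no-signalling, then so are the three composite processes, and the three inclusions are equalities.*

*Proof.* Take a run of a composite machine. The limits on its internal wires and the verdicts of its parts witness (1), (2) or (3). The right-hand sides are upward closed, so the inclusions follow.

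Now let $P$ and $Q$ be no-signalling. We show that each triple on a right-hand side is secured by a machine of the composite process. This gives both remaining claims.

Suppose $m$ secures $(x,y,k_1)$ and $m'$ secures $(y,z,k_2)$. If the input limit of $m;m'$ is at most $x$, then the limit on the middle wire is at most $y$. So the output limit is at most $z$ and the verdict is at most $\min(k_1,k_2)$. For parallel composition, apply the two securing properties separately.

For feedback, let $m$ secure $((u,x),(u,y),k)$. Run its feedback on a schedule $\xi$ with $\xi_\infty\le x$. We show $\upsilon_n\le u$ by induction on $n$. By the induction hypothesis, the inputs of $m$ before round $n$ are at most $(u,x)$. Extend them to a schedule by repeating $(u,x)$ forever. The response to this schedule is bounded by $(u,y)$, and its value at round $n$ is $(\upsilon_n,\eta_n)$. Hence $\upsilon_n\le u$.

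Thus the actual input limit of $m$ is at most $(u,x)$. Using the securing property once more, $\eta_\infty\le y$ and the verdict is at most $k$. ∎

By induction, (4) is the exact contract of every diagram of no-signalling processes. Its transformer is never miraculous, because a process has an outcome on every input.

Let $\mathsf{Id}$, $\mathsf{Split}$, $\mathsf{Sink}$ and $\mathsf{Switch}$ be the contracts of the determinate processes that pass on, copy, discard and exchange their inputs. The sixteen axioms of block diagrams in [22] comprise unit, associativity and interchange laws, equations between these constants, naturality of $\mathsf{Switch}$, and four feedback laws. Three of the feedback laws are

$$\mathsf{Fb}(\mathsf{Switch})=\mathsf{Id},\qquad\mathsf{Fb}(R\parallel S)=\mathsf{Fb}(R)\parallel S,$$

$$\mathsf{Fb}\big((\mathsf{Id}\parallel A);R;(\mathsf{Id}\parallel B)\big)=A;\mathsf{Fb}(R);B.$$

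The fourth says that two loops may be closed in either order.

**Corollary 1.** *No-signalling contracts satisfy these sixteen axioms.*

*Proof.* They are closed under the operators by Theorem 1. The contract of $\mathsf{Det}(f)$ is $f(x)\le y\land k=1$. Such contracts compose serially and in parallel as their functions do, which gives the equations between constants. The first feedback law says that $\exists u:x\le u\le y$ is equivalent to $x\le y$.

For the other axioms, expand both sides as in (4). Each wire through $\mathsf{Id}$ or $\mathsf{Switch}$ contributes an inequality $w\le w'$, where $w$ is an internal output or $w'$ is an internal input of another contract. Upward closure in outputs, or downward closure in inputs, lets us replace it by $w=w'$. The two sides then differ only in the order of quantifiers and conjuncts. ∎

These are the axioms from which [22] derives that its different translations of a graphical diagram into terms are equivalent.

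## 5 The Limits of Compositionality

**Definition 6 (Compositional class).** A class of processes is *compositional* if it contains every $\mathsf{Det}(f)$, is closed under the three operators, and the operators preserve refinement on it. The last condition means that, for members with $[P']\subseteq[P]$ and $[Q']\subseteq[Q]$,

$$[P';Q']\subseteq[P;Q],\qquad[P'\parallel Q']\subseteq[P\parallel Q],\qquad[\mathsf{fb}(P')]\subseteq[\mathsf{fb}(P)].$$

This definition does not mention the operators of §3. By Theorem 1, the no-signalling processes form a compositional class.

The proofs below use an extra Boolean port as an alarm. It carries either $\bot$ or a fixed total trace $\alpha$.

### 5.1 Uniqueness of Feedback

**Theorem 2.** *Let $P$ belong to a compositional class. Then $[P]$ is downward closed in the input. If $P$ goes from $U\times X$ to $U\times Y$, then $[\mathsf{fb}(P)]=\mathsf{Fb}([P])$.*

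*Proof.* Let $K_x$ be the determinate process with no inputs and constant output $x$. It can produce every schedule with limit $x$, so $[K_x;P]$ is the section of $[P]$ at $x$. If $x'\le x$, then $[K_x]\subseteq[K_{x'}]$, and hence $[K_x;P]\subseteq[K_{x'};P]$. This is downward closure.

One inclusion of the equation is in Theorem 1. For the other, suppose $((u,x),(u,y),k)\in[P]$, as witnessed by a machine $m$ on a schedule $(\upsilon,\xi)$. Define continuous functions

$$h(u',y')=\begin{cases}(u',\bot)&\text{if }(u',y')\le(u,y),\\(u,\alpha)&\text{otherwise,}\end{cases}\qquad h'(u',y')=\begin{cases}(u,\bot)&\text{if }(u',y')\le(u,y),\\(u,\alpha)&\text{otherwise.}\end{cases}$$

Since $h\le h'$, we have $[\mathsf{Det}(h')]\subseteq[\mathsf{Det}(h)]$. Therefore

$$[\mathsf{fb}(P;\mathsf{Det}(h'))]\subseteq[\mathsf{fb}(P;\mathsf{Det}(h))].$$

The first component of $h'$ is constant, so some machine of $\mathsf{Det}(h')$ emits $\upsilon$ on $U$ whatever it receives. Together with $m$, it puts $(x,\bot,k)$ in the left side.

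Hence some $m_1\in P$ and $d\in\mathsf{Det}(h)$ have a feedback run on $x$ with no alarm and with verdict at most $k$. In this run the output of $m_1$ stays below $(u,y)$.

We turn $d$ into a machine $d'\in\mathsf{Det}(\mathrm{id})$. While its input stays below $(u,y)$, the machine $d'$ imitates $d$ on $U$ and copies its latest input on $Y$. Afterwards it copies its latest input on all ports. Its responses are increasing: in the first phase, the $U$-output of $d$ never exceeds the latest $U$-input, since that input might be repeated forever. Its output limit equals its input limit in both cases.

Replacing $d$ by $d'$ does not change the run of $m_1$. So $(x,y,k)\in[\mathsf{fb}(P;\mathsf{Det}(\mathrm{id}))]$. Finally, $[P;\mathsf{Det}(\mathrm{id})]=[P]$, and preservation of refinement gives $(x,y,k)\in[\mathsf{fb}(P)]$. ∎

### 5.2 Maximality

Call a contract *Borel* if, for each verdict, it belongs to the σ-algebra generated by conditions on finitely many cells. This includes quantifier-free temporal formulas over any data types, and all ω-regular contracts.

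**Theorem 3.** *Let $P$ be a process from $X$ to $Y$ whose contract is Borel and is not no-signalling. Then there are no-signalling processes $Q,Q'$ from $Y$ to $X\times\mathbb B$ such that*

$$[Q]=[Q']\qquad\text{and}\qquad[\mathsf{fb}(P;Q)]\ne[\mathsf{fb}(P;Q')].$$

*Consequently, in a compositional class that contains all no-signalling processes, every Borel contract is no-signalling.*

*Proof.* Let $R=[P]$. By Lemma 1, some $(x,y,k)\in R$ is secured by no machine that implements $R$.

*A game.* Environment and Component alternately choose $\xi_0,\eta_0,\xi_1,\eta_1,\dots$, building schedules in $X^?$ and $Y^?$. Component wins if

$$R(\xi_\infty,\eta_\infty,1)\ \land\ \big(\xi_\infty\le x\ \Rightarrow\ \eta_\infty\le y\land R(\xi_\infty,\eta_\infty,k)\big).\tag{6}$$

A condition on finitely many cells holds of the limits if and only if it holds at all sufficiently late rounds. So (6) is Borel, and the game is determined.

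Suppose Component had a winning strategy. Delay its outputs by one round, and give verdict $k$ when $\xi_\infty\le x$ and verdict $1$ otherwise. The resulting machine implements $R$ and secures $(x,y,k)$, a contradiction. So Environment has a winning strategy, which we write as $\xi_n=e(\eta_0,\dots,\eta_{n-1})$.

*The two processes.* For $(a,b)\le(x,y)$, define the continuous function

$$g_{a,b}(v)=\begin{cases}(a,\bot)&\text{if }v\le b,\\(x,\alpha)&\text{otherwise.}\end{cases}$$

Let $Z=\{(a,b)\le(x,y)\mid\neg R(a,b,k)\}$, and let $Q_0$ be the union of the sets $\mathsf{Det}(g_{a,b})$ for $(a,b)\in Z$. Let $e^*$ be the machine with constant verdict $1$ and

$$e^*(\tau)=\begin{cases}(x,\alpha)&\text{if some entry of }\tau\text{ is not below }y,\\(e(\tau),\bot)&\text{if all entries are below }y\text{ and }e(\tau)\le x,\\(x,\bot)&\text{otherwise.}\end{cases}$$

Its outputs increase along prefixes, because those of $e$ do. Put

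$$Q=Q_0\cup\{e^*\},\qquad Q'=Q_0\cup\mathsf{Det}(g_{x,y}).$$

*Their contracts are equal.* Run $e^*$ on a schedule with limit $v$. If the first or third case ever applies, the output limit is $g_{x,y}(v)$. Otherwise the run is a play of $e$ with limits $(a,v)\le(x,y)$. Component loses this play, and $R(a,v,k)$ would imply (6). So $(a,v)\in Z$, and the output limit is $g_{a,v}(v)$. In both cases the outcome is also an outcome of $Q'$. Hence $[Q]\subseteq[Q']$.

In both cases the output limit is at most $g_{x,y}(v)$. Since $g_{x,y}$ is monotone, $e^*$ secures every outcome of $\mathsf{Det}(g_{x,y})$. Machines of $Q_0$ secure their own outcomes. So every triple of $[Q']$ is secured by a machine of $Q$. It follows that $[Q]=[Q']$ and that $Q$ is no-signalling. So is $Q'$, as a union of determinate processes.

*The loops differ.* Consider runs of the closed loop with no alarm and with verdict at most $k$.

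With $Q'$ there is such a run. Take a machine of $P$ and a schedule $\xi$ that witness $(x,y,k)\in R$. Combine them with a machine of $\mathsf{Det}(g_{x,y})$ that emits $\xi$ on $X$ whatever it receives.

Suppose there were such a run with $Q$. Let $m\in P$ take part in it, with input limit $a'$ and output limit $v$. Then $R(a',v,k)$ holds.

If the other machine lies in $\mathsf{Det}(g_{a,b})$ with $(a,b)\in Z$, then $a'=a$ and $v\le b$. This gives $R(a,b,k)$, a contradiction.

If the other machine is $e^*$, then $v\le y$. Compare the run with the play of $e$ against $m$. That play satisfies the first conjunct of (6), because $m$ implements $R$. Component loses it, so all moves of $e$ in it are below $x$. By induction on rounds, the run therefore coincides with this play. But then $a'\le x$, $v\le y$ and $R(a',v,k)$, so Component wins, a contradiction. ∎

**Example.** Downward closure alone does not imply no-signalling. Take Boolean input cells $a_1,a_2$, output cells $b_1,b_2$, and three machines with verdict $1$.

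- The first emits $b_1=0$ at once, and $b_2=1$ when $a_2$ arrives.
- The second emits $b_2=0$ at once, and $b_1=1$ when $a_1$ arrives.
- The third acts like the first, except that it answers $a_2=0$ with $b_2=0$ if it already knows $a_1=0$.

The contract is downward closed. An implementation that secures the answer $(0,0)$ to the input $(0,0)$ must emit some zero unprompted, say $b_1=0$. Given $a_2=0$, it must add $b_2=0$. The input $a_1=1$ then leaves it with no allowed outcome.

### 5.3 Synchronous Processes

In a block diagram, the known inputs of a block usually determine which outputs it must produce. In this case we obtain a full characterization.

**Definition 7 (Dependency map).** A *dependency map* $\delta$ sends each partially known input vector to a set of output ports. It is monotone, and sends fully known vectors to the set of all output ports.

The output cell $(i,t)$ is *due* at $x$ if $x(0),\dots,x(t-1)$ are fully known and $i\in\delta(x(t))$. We write $\mathit{due}(x)$ for the set of due cells.

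The map is *static* if each output port $i$ has a set $D_i$ of input ports such that $i\in\delta(a)$ exactly when $a$ is known on $D_i$. Non-static maps describe blocks such as multiplexers. Note that $\mathit{due}$ is monotone and preserves limits, and that $\mathit{due}(x)$ is finite unless $x$ is total.

**Definition 8 (Synchronous).** Let $p\subseteq X^\omega$. A machine is *$(\delta,p)$-synchronous* if, in each outcome $(x,y,k)$, the trace $y$ is known exactly on $\mathit{due}(x)$, and $k=1\Leftrightarrow x\in p$. A process is *synchronous* if all its machines are $(\delta,p)$-synchronous for the same $\delta$ and $p$.

**Lemma 2.** *If a synchronous machine has an outcome $(x,y,k)$ and $\bar x\ge x$ is total, then it has an outcome with input $\bar x$ and output at least $y$.*

*Proof.* If $x$ is not total, then $y$ is finite, so it has been emitted by some round. Continue the schedule from that round with $\bar x$. ∎

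**Theorem 4.** *For a synchronous process $P$, the following are equivalent.*

1. *$[P]$ is the contract of a member of some compositional class.*
2. *For each outcome $(x,y,k)$ of $P$ and each $x'\le x$, the process $P$ has an outcome with input $x'$ and output $y|\mathit{due}(x')$.*
3. *$[P]$ is no-signalling.*

*Proof.* Theorem 1 gives (3)⇒(1). Under (1), Theorem 2 gives an outcome on $x'$ with output at most $y$. This output is known exactly on $\mathit{due}(x')$, which proves (2).

Assume (2), and fix an outcome $(x,y,k)$. By Lemma 1, it suffices to build a machine that secures it and has only outcomes of $P$.

The machine gives verdict $1$ exactly when $\xi_\infty\in p$. It starts with $\bot$, and emits $y|\mathit{due}(\xi_n)$ at round $n+1$ as long as $\xi_n\le x$. If this holds forever, its outcome is an outcome of $P$ by (2), and its output and verdict are at most $(y,k)$.

Otherwise let $n$ be least with $\xi_n\not\le x$. Put $x'=\xi_{n-1}$, or $x'=\bot$ if $n=0$. Then $x'$ is not total. By (2), some $m\in P$ has emitted the finite trace $y|\mathit{due}(x')$ after a finite input sequence $\tau$ bounded by $x'$. From now on our machine imitates $m$ on the schedule $\tau,\xi_n,\xi_{n+1},\dots$. Its outputs remain increasing, and its outcome is an outcome of $m$. ∎

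**Example.** Consider the Boolean specification $\mathbf G\,(y_1\oplus y_2=x_1\land x_2)$, where $y_i$ depends only on $x_i$. This is the support of the Popescu–Rohrlich box [20], repeated at every step. A machine can answer the first input of a step freely, and choose its second answer to satisfy the equation. The process of all such machines satisfies condition (2).

No determinate process refines it. At step 0 such a process would give functions with $f_1(x_1)\oplus f_2(x_2)=x_1\land x_2$. Summing over the four inputs gives $0=1$. Thus no-signalling contracts go strictly beyond those of sets of continuous functions.

## 6 Symbolic Reasoning

### 6.1 Contracts for RCRS Components

Let $C$ be an atomic RCRS component with semantics $\{p\}\circ[r]$, annotated with a dependency map $\delta$. Call a machine *admissible* if it is $(\delta,p)$-synchronous and its outcomes on legal inputs satisfy $r$.

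**Definition 9 (Core).** The map $\delta$ is *feasible* for $C$ if some no-signalling process consists of admissible machines. In that case $P_{C,\delta}$ is the union of all such processes. The *core* $c\subseteq X^\omega\times Y^\omega$ is the set of its input-output pairs on total inputs. The map $\delta$ *fits* $C$ if, in addition, $c$ agrees with $r$ on legal inputs.

The process $P_{C,\delta}$ is no-signalling. The core relates every total input to some output, and is contained in $p\Rightarrow r$.

**Lemma 3.** *If $\delta$ is feasible for $C$, then*

$$[P_{C,\delta}](x,y,k)\iff\exists(\bar x,\bar y)\in c:\ x\le\bar x\ \land\ \bar y|\mathit{due}(x)\le y\ \land\ (x\in p\Rightarrow k=1).\tag{7}$$

*Proof.* From left to right, use Lemma 2. Conversely, take a machine that secures the outcome with input $\bar x$ and output $\bar y$, and run it on $x$. Its output is $\bar y|\mathit{due}(x)$, and its verdict is at most $k$. ∎

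If $c$ and $\delta$ are given by formulas, then (7) is a QLTL formula over types extended with an unknown value. The verdict can be encoded as the first value of a Boolean trace. The middle conjunct is

$$\mathit{known}(x)\ \mathbf L\ \bigwedge_i\big(i\in\delta(x)\Rightarrow y_i=\bar y_i\big),$$

where $\varphi\,\mathbf L\,\psi=\neg(\varphi\,\mathbf U\,\neg\psi)$ is the operator used in [21].

**Examples.** Let $C$ be a deterministic STS, whose expressions denote total functions. Let $\delta$ be its *syntactic* dependency map, in which $D_i$ lists the inputs that occur in the $i$-th output expression. Evaluating the due cells defines a continuous function $f$, and the machines of $\mathsf{Det}(f,p)$ are admissible. So $\delta$ fits $C$, and the core contains the graph of $f$ on all total inputs.

For an arbitrary STS, the map in which all outputs wait for all inputs fits. Given a run, follow it while the input agrees with it. Afterwards take any enabled transition, and emit arbitrary values if there is none. Fixing these choices gives a continuous function that produces the given run and satisfies $r$ on legal inputs.

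### 6.2 Computing the Core

**Theorem 5.** *If all port types are finite and $p,r$ are ω-regular, then feasibility of $\delta$ is decidable. When $\delta$ is feasible, the core is ω-regular and computable.*

*Proof.* Without input ports the core is $p\Rightarrow r$, so assume that there is an input port. Take a complete deterministic parity automaton for $p\Rightarrow r$. Write its transitions as $(s,a,b)$, with source state $s$, input vector $a$ and output vector $b$. For a set $E$ of transitions, let $c_E$ be the set of accepted traces whose runs use only $E$.

Define a finite parity game $G_E$. Its main positions are triples $(s,a,b)$ in which $a$ is partially known and $b$ is known exactly on $\delta(a)$. Each step is played as follows.

1. Component chooses the outputs in $\delta(\bot)$.
2. Repeatedly, Environment fills one unknown entry of $a$, and Component supplies the newly due outputs.
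3. When $a$ is complete, Component loses unless $(s,a,b)\in E$. Otherwise the next step starts in the successor state.

Infinite plays are decided by the parity condition.

Call $(s,a,b)\in E$ *good* if Component wins from $(s,a',b|\delta(a'))$ for every $a'\le a$. Start with all transitions, and repeatedly delete those that are not good. This ends with a set $E^*$ whose transitions are all good. We claim that $\delta$ is feasible if and only if $c_{E^*}\ne\emptyset$, and that the core is then $c_{E^*}$.

First, let $P$ be a no-signalling process of admissible machines whose total input-output pairs lie in $c_E$. This holds for the initial $E$. Take such a pair $(x,y)$, its transition $(s,a,b)$ at step $t$, and $a'\le a$. Let $m\in P$ secure the corresponding outcome.

Give $m$ the inputs $x(0),\dots,x(t-1),a'$, and wait until the finitely many due cells appear. They agree with $y$. From then on, pass each move of Environment to $m$ and wait for the newly due cells. This is a strategy for Component from $(s,a',b|\delta(a'))$. Each of its plays follows an outcome of $m$ on a total input. That outcome lies in $c_E$, so Component wins. Hence the transition is good. By induction, all total pairs of $P$ lie in $c_{E^*}$.

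Conversely, for $(x,y)\in c_{E^*}$, let $m_{x,y}$ be the following machine. It plays $G_{E^*}$ from the initial state. In each round it treats one unprocessed input cell of the current step, if one is available, as a move of Environment. Cells of later steps wait. It answers according to $y$ while the processed cells agree with $x$. At the first disagreement it switches to a winning strategy, which exists because the transitions of $(x,y)$ are good. Its verdict is $1$ exactly on inputs in $p$.

This machine is synchronous and its total pairs lie in $c_{E^*}$, so it is admissible. On any input $x'\le x$ it outputs $y|\mathit{due}(x')$. By Lemma 2, every outcome of one of these machines extends to a pair $(x,y)\in c_{E^*}$, and is therefore secured by $m_{x,y}$. So, if $c_{E^*}\neq\emptyset$, these machines form a no-signalling process whose total pairs are exactly $c_{E^*}$. ∎

### 6.3 Simplification of Arbitrary Composite Components

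Let $T$ be a well-formed RCRS term. Suppose its atoms $C_i$ have legal inputs $p_i$, feasible dependency maps $\delta_i$, and cores $c_i$. Let $P_T$ be the corresponding composition of the processes $P_{C_i,\delta_i}$, and let $S_T=\mathsf{wp}([P_T])$.

For static maps, the *dependency graph* of $T$ has the wires as vertices, and an edge from each input of an atom to each output that depends on it.

**Theorem 6.**

1. *If the $c_i$ and $\delta_i$ are given by QLTL formulas, then $S_T$ is the semantics of a QLTL component that can be constructed from them. For ω-regular atoms over finite types this is always possible, and validity and refinement of such transformers are decidable.*
2. *Replacing an atom $C_i$ by a refinement for which $\delta_i$ is feasible yields a refinement of $S_T$.*
3. *Suppose $T$ has no feedback, or its maps are static and its dependency graph is acyclic. Then, with all variables ranging over total traces,*
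$$S_T=\Big\{x\ \Big|\ \forall w,y:\bigwedge_ic_i\Rightarrow\bigwedge_ip_i\Big\}\circ\Big[x\leadsto y\ \Big|\ \exists w:\bigwedge_ic_i\Big].\tag{8}$$
4. *$S_T$ equals the semantics of $T$ in [21] if $T$ has no feedback and every $\delta_i$ fits $C_i$. The same holds if $T$ is deterministic and algebraic loop free in the sense of [21], and its maps are the syntactic ones.*

*Proof.* (1) By Theorem 1 and Lemma 3, $[P_T]$ is given by the formula $\rho(x,y,k)$ obtained by substituting (7) into (4). By (5), $S_T$ is the semantics of

$$\mathtt{qltl}\Big(x,\ y,\ \rho(x,y,1)\land\forall y',k:\big(\rho(x,y',k)\Rightarrow k=1\land\mathbf G\,\mathit{known}(y')\big)\Big).$$

Here $x,y$ are total and $y'$ is partial. We use that $P_T$ has an outcome on every input, so the second conjunct implies $\exists y:\rho(x,y,1)$. The finite case follows from Theorem 5 and the decidability of emptiness and inclusion for ω-regular properties.

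(2) Let $C'$ refine $C$, with legal inputs $p'$ and $p$. Change the verdicts of the machines of $P_{C',\delta}$ to be $1$ exactly on $p$. The machines become admissible for $C$. The process stays no-signalling, because the new verdict is monotone in the input limit. So the core of $C'$ is contained in that of $C$. Since $p\subseteq p'$, formula (7) gives $[P_{C',\delta}]\subseteq[P_{C,\delta}]$. Now apply (4) and (5).

(3) Take a solution of (4) with total external input. Then all its wires are total. Without feedback, this follows by going through the atoms in order. In the acyclic case, use induction on steps and, within a step, on the dependency graph: each cell in turn is due, and hence known by (7). On total wires, (7) reads $c_i\land(p_i\Rightarrow k_i=1)$. This gives (8).

(4) If $\delta_i$ fits, then $C_i$ denotes $\{p_i\}\circ[c_i]$. The serial composition of two such transformers has precondition $p_1\land\forall y:(c_1\Rightarrow p_2)$ and relation $\exists y:c_1\land c_2$. Their parallel composition has precondition $p_1\land p_2$ and relation $c_1\land c_2$ [21, §4.2.1]. Since each $c_i$ relates every input to some output, induction on a feedback-free term gives (8).

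Now let $T$ be deterministic and loop free. Its dependency graph is acyclic, since the relation $\mathbf{OI}$ of [21] records paths in that graph. So each total input determines a unique assignment $\sigma$ to the wires that satisfies the equations of the atoms. The simplification of [21, §5.7] solves these equations by substitution. It accepts the input exactly when $\sigma$ satisfies all $p_i$, and reads the output from $\sigma$.

The assignment $\sigma$ satisfies every $c_i$. If it violates some $p_i$, then (8) also rejects the input. Otherwise it suffices to show that $\sigma$ is the only solution of $\bigwedge_ic_i$ for this input.

Suppose $\sigma'$ is another. Take the first cell where they differ, ordered by step and then topologically. It is an output cell of some atom, and is due at the common part $z$ of that atom's inputs in $\sigma$ and $\sigma'$. Take a machine that secures the atom's outcome in $\sigma'$, and run it on $z$. It fills the cell as $\sigma'$ does. By Lemma 2 it can do the same on the atom's input in $\sigma$. That input is legal, so this contradicts admissibility. ∎

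**Examples.** *An algebraic loop.* Take the gate $\mathtt{And}$ of [21, §5.7], with inputs $u,x$ and two copies of $u\land x$ as outputs. Let the outputs be due when both inputs are known or one is false. Feed the first output back to $u$.

If $x$ is always false, (7) forces both outputs to be always false. If $x$ is first true at step $t$, there is a solution with verdict $0$ in which $u$ is unknown from step $t$ on. The result is $\mathtt{qltl}(x,y,\mathbf G(\neg x\land\neg y))$. The calculus has inferred the assumption under which the loop resolves.

*The refinement counterexample.* Consider the contracts *true* and $u\ne v$ from §1. If $v$ waits for $u$, both feedbacks are $\mathsf{Fail}$. The map in which $v$ does not wait is feasible for the first contract and infeasible for the second.

*Circular liveness.* Let $v$ not depend on $u$ in the same step, and feed $v$ back to $u$. The component $\mathbf{GF}u\land\mathbf{GF}v$ has core $\mathbf{GF}u\Rightarrow\mathbf{GF}v$, and its feedback is $\mathsf{Fail}$. This is correct, since a unit delay with initial value false implements it.

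The component $\mathbf{GF}u\land v\land\mathbf G(u\Rightarrow\mathbf Xv)$ has core $v\land\mathbf G(u\Rightarrow\mathbf Xv)$, because every finite input can still become legal. Its feedback is valid. Using $p\Rightarrow r$ in place of the core would admit the spurious solution in which $u$ and $v$ are always false.

*Comparison with $\mathsf{Feedback}$.* Let $v$ be an arbitrary Boolean output that does not wait for $u$. Let a second output $y$ report whether $u=v$. Feeding $v$ back to $u$ gives $\mathbf G\,y$ by (8). The operator of [21] chooses $v$ afresh in each iteration, and so leaves $y$ arbitrary.

## 7 Related Work

Kahn [14] described determinate networks by least fixed points. After the anomaly of [7], compositional models were obtained by recording more than input-output relations, as in the work of Kok [16], Jonsson [13], and Hildebrandt, Panangaden and Winskel [12]. Abramsky [2] and Russell [25] extended Kahn's principle to processes represented by sets of continuous functions. Theorem 1 shows that, for total correctness, such a set can be replaced by one relation. It also applies to processes that no such set represents.

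Rabinovich and Trakhtenbrot [24] studied anomalies when the full input-output relation is observed. Panangaden and Stark [19] used monotonicity of such relations to separate non-deterministic primitives. Our observation is coarser: it is the upward closure familiar from Smyth's powerdomain [26]. This is why Theorem 1 does not conflict with the known anomalies. Our operational model follows the strongly causal timed functions of Broy and Stølen [8].

Unknown values for cyclic circuits go back to Malik [17]. Namjoshi and Kurshan [18] replaced fixed-point iteration by a satisfiability test for deterministic cyclic definitions. The feedback step of Theorem 1 is a form of Park induction, which bounds an iteration by any pre-fixed point. The algebra behind Corollary 1 is that of monotone relations, which is standard [10]. Keeping failing behaviours alongside possible ones follows Dill [9].

The core refines the *realizable part* of a specification, due to Abadi and Lamport [1], by taking dependencies within a step into account. Static dependency maps are the await relations of reactive modules [4]. Formula (8) has the shape of assume-guarantee composition [5]. Theorem 6 identifies guarantees for which that shape is exact.

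The term no-signalling comes from physics [20]. Condition (2) of Theorem 4 is a temporal version of the possibilistic condition of Abramsky and Brandenburger [3]. The consistency of wired no-signalling boxes is treated by Bierhorst [6]. Definition 5 is also akin to nondeducibility on strategies in security [28]. We are not aware of earlier versions of Theorems 2 and 3.

## 8 Conclusion

For no-signalling components, feedback under total correctness is existential quantification over a partial trace. Every compositional class of processes has this same feedback, and the no-signalling class cannot be extended by a process with a new Borel contract. For ω-regular RCRS components over finite types with feasible dependency maps, the operator gives effective closed forms for all diagrams.

The following questions remain open.

- Is every Borel contract in every compositional class no-signalling? Theorem 4 proves this for synchronous processes. Theorem 3 proves it for classes that contain the no-signalling processes.
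- Over infinite data types, which specifications have a definable or computable core? Theorem 6 gives a closed form once the cores are supplied.
- Is there a similar theory for transformers with angelic non-determinism?

## References

1. M. Abadi and L. Lamport. Composing specifications. *ACM TOPLAS* 15(1), 1993.
2. S. Abramsky. A generalized Kahn principle for abstract asynchronous networks. *MFPS 1989*, LNCS 442. arXiv:1112.0427.
3. S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13, 2011.
4. R. Alur and T. Henzinger. Reactive modules. *Formal Methods in System Design* 15, 1999.
5. A. Benveniste et al. Contracts for system design. *Foundations and Trends in EDA* 12, 2018.
6. P. Bierhorst. Consistency and causality of interconnected nonsignaling resources. arXiv:2405.18408.
7. J. D. Brock and W. B. Ackerman. Scenarios: a model of non-determinate computation. LNCS 107, 1981.
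8. M. Broy and K. Stølen. *Specification and Development of Interactive Systems*. Springer, 2001.
9. D. Dill. *Trace Theory for Automatic Hierarchical Verification of Speed-Independent Circuits*. MIT Press, 1989.
10. B. Fong and D. Spivak. *An Invitation to Applied Category Theory*, Chapter 4. Cambridge University Press, 2019.
11. E. Grädel, W. Thomas and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
12. T. Hildebrandt, P. Panangaden and G. Winskel. A relational model of non-deterministic dataflow. *MSCS* 14, 2004.
13. B. Jonsson. A fully abstract trace model for dataflow and asynchronous networks. *Distributed Computing* 7, 1994.
14. G. Kahn. The semantics of a simple language for parallel programming. *IFIP Congress*, 1974.
15. A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
16. J. N. Kok. A fully abstract semantics for data flow nets. CWI Report CS-R8724, 1987.
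17. S. Malik. Analysis of cyclic combinational circuits. *IEEE Trans. CAD* 13(7), 1994.
18. K. Namjoshi and R. Kurshan. Efficient analysis of cyclic definitions. *CAV*, 1999.
19. P. Panangaden and E. Stark. Computations, residuals, and the power of indeterminacy. *ICALP*, 1988.
20. S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24, 1994.
21. V. Preoteasa, I. Dragomir and S. Tripakis. The refinement calculus of reactive systems. arXiv:1710.03979.
22. V. Preoteasa, I. Dragomir and S. Tripakis. Mechanically proving determinacy of hierarchical block diagram translations. arXiv:1611.01337.
23. V. Preoteasa and S. Tripakis. Towards compositional feedback in non-deterministic and non-input-receptive systems. *LICS*, 2016. arXiv:1510.06379.
24. A. Rabinovich and B. Trakhtenbrot. Communication among relations. *ICALP*, 1990.
25. J. Russell. On oraclizable networks and Kahn's principle. *POPL*, 1990.
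26. M. Smyth. Power domains. *JCSS* 16, 1978.
27. S. Tripakis, B. Lickly, T. Henzinger and E. Lee. A theory of synchronous relational interfaces. *ACM TOPLAS* 33(4), 2011.
28. J. T. Wittbold and D. Johnson. Information flow in nondeterministic systems. *IEEE Symposium on Security and Privacy*, 1990.
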